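\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\hel}{\operatorname{hel}^2}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Minimax Regret of Adversarial Online\\ Multi-Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner plays $K$ episodes of length $H$. In each one, an adversary secretly selects one of $M$ unknown $\lambda$-separable MDPs with $S$ states, $A$ actions and diameter at most $D$. We show that, once $H$ exceeds a polynomial in $D,M,S,A,1/\lambda$ and $\log K$, the minimax regret is
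\[
\tilde\Theta\Big(\frac{KD\min\{M,SA\}}{\lambda^2}+\sqrt{DMSAKH}\Big).
\]
The upper bound has no further additive term. It is attained by a polynomial time algorithm that knows none of $M$, $D$ and $\lambda$. It improves both leading terms in the guarantee of Nguyen and Mehta (2023) and removes their hitting time assumption. The lower bound holds for all algorithms, which answers a question they left open. For known parameters, we also determine the minimax regret at every horizon $H\ge\tilde\Omega(DS^2A/\lambda^2)$, up to logarithms and an additive polynomial in $D,M,S,A,1/\lambda$. The main tool is a test that detects an unfamiliar MDP whose optimal gain is $\epsilon$ higher than expected, at a regret cost of $\tilde O(DSA/\epsilon)$.
\end{abstract}

\section{Introduction}
In single-task reinforcement learning (RL), every past transition is evidence about the present environment. An agent that serves a stream of users of a few hidden types has a harder problem. It must recognize the current type, notice when a type is new, and improve its policy for each type. \citet{NM} formalized this as a sequence of Markov decision processes (MDPs) chosen adversarially from a $\lambda$-separable set. When no distinguishing state-action pairs are supplied, their main theorem bounds the regret by
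\begin{equation}\label{eq:old}
\tilde O\Big(\frac{K\tilde DS^2A}{\lambda^2}+H^{3/2}\sqrt{MSAK}+MS^2AH^2\Big).
\end{equation}
Here $\tilde D\ge D$ is a known bound on the hitting times of \emph{all} policies, and it can be infinite in a communicating MDP. They replace $S^2A$ by $SM^2$ in the first term if every model appears early. Their $\Omega(KDSA/\lambda^2)$ lower bound covers only a class of cluster-then-learn algorithms. Two questions remain.
\begin{itemize}
\item \emph{How much regret must an arbitrary algorithm incur, as a function of all the parameters?}
\item \emph{Can this regret be attained efficiently when new models arrive at any time and $M$, $D$ and $\lambda$ are unknown?}
\end{itemize}
Throughout, let
\[
m=\min\{M,SA\},\qquad \Phi=\min\big\{Dm/\lambda^2,\ \sqrt{DmH}\big\}.
\]
For the first question, Theorem~\ref{thm:lower} gives the lower bound $\Omega(K\Phi+\sqrt{DMSAKH})$. For the second, our main result, Theorem~\ref{thm:main}, matches it up to logarithms when episodes are polynomially long. For known parameters, Corollary~\ref{cor:all} matches it up to an additive burn-in term. Up to logarithms, that corollary covers every horizon at which \eqref{eq:old} beats the trivial bound $KH$.

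The closest other result is due to \citet{BL}. They bound the number of non-$\epsilon$-optimal steps by $\tilde O(KMD/\Gamma^2+MH\sqrt K)$, given $D$ and an $\ell_2$ separation level $\Gamma$. Their cost of discovering models is linear in $H$, whereas ours is absorbed by the unavoidable $\sqrt{DMSAKH}$. Even with \emph{known} models, the regret bounds of \citet{Chen} and \citet{MT} scale with $M^3/\lambda^4$ and $M^2/\lambda^4$ per task.

\subsection*{Overview of Techniques}
\begin{itemize}
\item The lower bound uses a variant of the 2-JAO MDP of \citet{NM}. We tune it so that every informative action pays a minimum amount of regret per unit of information. No restriction on the algorithm is then needed.
\item The upper bound keeps a library of models and identifies the current task among them in $\tilde O(Dm/\lambda^2)$ steps. This is too few to certify that the task belongs to the library. We therefore run random \emph{probes}. A probe at scale $\epsilon$ costs $\tilde O(DSA/\epsilon)$, while overlooking a gain improvement of $\epsilon$ costs $\epsilon H$. The product does not depend on $\epsilon$, so all scales can be balanced at once. Overlooked episodes also contaminate the data of known models. A running consistency check keeps this effect of lower order.
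\end{itemize}
Section~\ref{sec:setup} gives the setting, Section~\ref{sec:lower} the lower bound and Section~\ref{sec:upper} the upper bounds. Appendix~\ref{app:related} discusses related work and the origins of the techniques. The other appendices contain the proofs.

\section{Problem Setup}\label{sec:setup}
The models share a state space $\mathcal S$, an action space $\mathcal A$ and a known reward function $r:\mathcal S\times\mathcal A\to[0,1]$. We identify a model with its transition kernel $P$ and write $P_z$ for the next-state law at $z=(s,a)$. For distributions, $\norm\cdot$ is the $\ell_1$ norm. For kernels, $\norm{P-Q}=\max_z\norm{P_z-Q_z}$.

\begin{assumption}\label{ass}
The unknown set $\mathcal M$ has at most $M$ kernels. Distinct $P,P'\in\mathcal M$ satisfy $\norm{P-P'}\ge\lambda$, where $\lambda\in(0,1]$. Each has diameter at most an integer $D\ge1$: every state can be reached from every other in expected time at most $D$ by some policy.
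\end{assumption}

Before episode $k$, the adversary chooses $P^k\in\mathcal M$ and an initial state $s_1^k$, possibly using the past. The learner follows a randomized, history-dependent policy $\pi_k$ for $H$ steps. With $V_1$ denoting expected $H$-step reward in $P^k$,
\[
\Reg(K)=\sum_{k=1}^K\big[V_1^{k,*}-V_1^{\pi_k}\big](s_1^k).
\]

Write $\nu f$ and $\Var_\nu f$ for the mean and variance of $f$ under $\nu$, and $\spn f=\max f-\min f$. We use the following standard facts \citep{Put,JOA}. A communicating kernel $P$ has an optimal gain $g(P)\in[0,1]$ and a bias $h$, with $\spn h$ at most the diameter, such that
\begin{equation}\label{eq:bellman}
g(P)+h(s)=\max_a\{r(s,a)+P_{s,a}h\}.
\end{equation}
Moreover, $g(P)=\max_{\mu\in\Omega(P)}\mu r$. Here $\Omega(P)$ is the set of distributions on state-action pairs satisfying $\sum_a\mu(s,a)=\sum_z\mu(z)P_z(s)$ for all $s$. The \emph{shortfall} of a set of steps played in $P$ is $\sum_t(g(P)-r(z_t))$.

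Let $T=KH$, let $p$ be the allowed failure probability, and let $L=\lceil C_L\ln(2SAT/p)\rceil$ for a large universal constant $C_L$. The letters $C,c$ denote positive universal constants that may change between occurrences. An event is \emph{likely} if it fails with probability at most $(2SAT)^Ce^{-L/C}$. For a subroutine, this probability is conditional on the history before the call. We intersect only polynomially many likely events, so they hold together with probability at least $1-p$. Subroutines are interrupted if the episode ends.

\section{Minimax Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $S\ge6$, $A\ge4$, $D\ge\max\{16,2\lceil\log_2S\rceil\}$, $H\ge4DSA$, $\lambda\le1/2$ and $2\le M\le\min\{K,2^{SA/20}\}$. For every algorithm, there are a set $\mathcal M$ on at most $S$ states satisfying Assumption~\ref{ass} and a fixed task sequence such that
\[
\E[\Reg(K)]\ge c\big(K\Phi+\sqrt{DMSAKH}\big).
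\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. All our optimality claims refer to this parameter range. In particular, for $M=\Theta(SA)$ and $H\ge DSA/\lambda^4$, the bound $\Omega(KDSA/\lambda^2)$ holds for all algorithms.

\section{Non-Asymptotic Upper Bounds}\label{sec:upper}
We describe four subroutines and then combine them. Proofs are in Appendices~\ref{app:upper} and~\ref{app:learner}.

\subsection{The Exploration Algorithm}
The empirical law $\hat\nu$ of $n\ge1$ samples \emph{fits} a distribution $\nu$ if
\begin{equation}\label{eq:fit}
\big|\sqrt{\hat\nu(x)}-\sqrt{\nu(x)}\big|\le\sqrt{L/n}\qquad\text{for all }x\in\mathcal S.
\end{equation}
\texttt{Explore}$(N)$ repeats the following while some pair $(y,a)$ has fewer than $N$ samples in this call. Let $\mathcal C_z$ be the set of laws fitted by the samples of $z$, or all laws if there are none. Use backward induction, maximizing over actions and over $\mathcal C_z$, to find the least horizon within which $y$ can optimistically be reached with probability at least $1/2$. Follow the resulting policy until it reaches $y$ or that horizon expires. If it reaches $y$, play $a$.

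\begin{lemma}\label{lem:explore}
On a kernel of diameter at most $D$, it is likely that \texttt{Explore}$(N)$ uses at most $CD(SAN+S^2AL^2)$ steps.
\end{lemma}

Given empirical laws $\hat\nu_z$ of $N$ samples from each $P_z$, define the \emph{copy} $Q$ of $P$ and its accuracy $\zeta$ by
\[
Q_z(x)=\frac{N\hat\nu_z(x)+L}{N+SL},\qquad\zeta=\sqrt{30SL/N}.
\]
Let $d(Q)$ be the least positive integer such that, in $Q$, every state can be reached from every state within $d(Q)$ steps with probability at least $1/2$. The diameter of $Q$ is at most $2d(Q)$. The \emph{$Q$-route} to $y$ repeats such a policy up to $2L$ times and stops at $y$. On $Q$, it fails with probability at most $e^{-L}$.

The next lemma lets us analyze short procedures as though copies were exact.

\begin{lemma}\label{lem:copy}
Let $P\in\mathcal M$ and $\zeta\le1/(8D)$. It is likely that the copy $Q$ has the following properties.
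\begin{enumerate}
\item[(a)] $\norm{P-Q}\le\zeta$, $d(Q)\le4D$, $|g(P)-g(Q)|\le4D\zeta$, and $P$ has diameter at most $4d(Q)$.
\item[(b)] For any subsequent procedure of at most $\tau\le\zeta^{-2}$ steps, every event $E$ and random variable $X$ determined by it satisfy
\[
{\Pr}_P(E)\le\sqrt{e\,{\Pr}_Q(E)},\qquad|\E_PX-\E_QX|\le\zeta\sqrt{2\tau}\,\sup|X|.
\]
\end{enumerate}
\end{lemma}

\subsection{The Identification Algorithm}
\texttt{Identify} starts with all members of a library $Q_1,\dots,Q_j$ as candidates. While at least two remain, it does the following.
\begin{enumerate}
\item Take the two candidates $l<l'$ of smallest index, and the first pair $z=(y,a)$ maximizing $\norm{Q_{l,z}-Q_{l',z}}$.
\item Follow the $Q_l$-route to $y$. If it succeeds, play $a$. Otherwise delete $l$.
\item Compute each candidate's likelihood on all transitions of this call. Delete those whose likelihood is below $e^{-L}$ times the largest.
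\end{enumerate}

\begin{lemma}\label{lem:identify}
Suppose the library has at most $\min\{M,K\}$ kernels, all with positive entries and $d(Q_l)\le4D$, at pairwise distance at least $\lambda/2$. On $Q_i$, it is likely that \texttt{Identify} never deletes $i$ and uses at most $CDmL^3/\lambda^2$ steps.
\end{lemma}

\subsection{The Probing Algorithm}
Let $Q$ have positive entries, let $d=d(Q)$, and let $\epsilon\in\{1,\frac12,\frac14,\dots\}$. Define
\begin{equation}\label{eq:barrier}
\mu=\arg\max_{\mu'\in\Omega(Q)}\Big\{\mu'r+\frac{\epsilon}{SA}\sum_z\ln\mu'(z)\Big\},\qquad w(z)=\frac{\epsilon}{SA\,\mu(z)}.
\end{equation}
The maximizer has positive entries. Hence there are Lagrange multipliers $\rho\in\mathbb R$ and $u\in\mathbb R^{\mathcal S}$ with
\begin{equation}\label{eq:kkt}
r(z)+w(z)+Q_zu=\rho+u(s)\qquad\text{for all }z=(s,a).
\end{equation}
Set $R=1280SAL/\epsilon$, $\ell=d/\epsilon$, $n_z=\lceil R\ell\mu(z)/2\rceil$ and $\alpha=\epsilon/(128d)$.

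\texttt{Probe}$(Q,\epsilon)$ performs $R$ rounds. In each, it draws a state from the state marginal of $\mu$ and follows the $Q$-route there. It then plays a \emph{segment} of $\ell$ steps with the policy $\pi(a\mid s)\propto\mu(s,a)$. The probe \emph{accepts} if all routes succeed, every $z$ is visited at least $n_z$ times, and the empirical law $\hat\nu_z$ of its first $n_z$ samples satisfies
\begin{equation}\label{eq:test}
\norm{\hat\nu_z-Q_z}\le2\sqrt{SL/n_z},\qquad(\hat\nu_z-Q_z)u\le\alpha\Var_{\hat\nu_z}u+\frac{2L}{\alpha n_z}.
\end{equation}
Its length is at most $\tau(Q,\epsilon):=R(\ell+2dL)\le CdSAL^2/\epsilon^2$.

\begin{lemma}\label{lem:probe}
(a) On $Q$, the probe is likely to accept, and its expected shortfall is at most $CdSAL^2/\epsilon$, provided $\tau(Q,\epsilon)\le H$.

(b) On any communicating kernel $P$, it is likely that acceptance implies
\[
g(P)\le g(Q)+2\epsilon\qquad\text{and}\qquad\norm{P-Q}\le\sqrt{S\epsilon}.
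\]
\end{lemma}
The cost is linear in $SA$ because the gain is certified through a single function $u$, fixed before any data are drawn.

\subsection{The Learning Algorithm}
\texttt{Learner}$(d,\eta,W)$ has a span bound $d\ge1$, a rate $\eta\le1/(80d)$ and a corruption allowance $W\ge0$. It stores empirical laws $\hat\nu_z$ and counts $n(z)$ of its own observations. Unvisited pairs get the uniform law and count one. It refreshes these and replans initially and whenever a visit count reaches a power of two. With $\gamma=1-1/T$ and $\beta=2L/\eta+2dW$, put
\[
F_z(V)=\hat\nu_zV+\eta\Var_{\hat\nu_z}V+\frac{\beta}{n(z)},\qquad(\mathcal TV)(s)=\max_a\{r(s,a)+\gamma F_{s,a}(V)\}.
\]
To plan, it starts at $V=0$ and applies $V\leftarrow\min\{\mathcal TV,\ d+\min_s(\mathcal TV)(s)\}$ for $\lceil T\ln T\rceil$ iterations. It then plays actions attaining the maximum in $\mathcal TV$.

\begin{lemma}\label{lem:learner}
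Let $P$ have diameter at most $d$. Suppose that playing $z_t$ generates $y_t\sim P_{z_t}$, conditionally on the past. An adversary may change the recorded outcome (a corruption) and the next state (a jump). It is likely that, for every $\tau\le T$, if the first $\tau$ steps contain at most $W$ corruptions and $J$ jumps, then
\[
\sum_{t\le\tau}\big(g(P)-r(z_t)\big)\le C\Big(\eta d\tau+\frac{SAL^2}{\eta}+dSALW+dS^2AL^2+dJ\Big).
\]
\end{lemma}

\subsection{The Full Algorithm}
Set $N=\lceil H^{1/3}\rceil$, $\zeta=\sqrt{30SL/N}$, $\tau_0=H^{1/10}$ and $W=\sqrt K\,H^{2/5}$. The algorithm \texttt{ProbeMultiRL} starts with an empty library. An episode that begins with $j$ copies proceeds as follows.
\begin{enumerate}
\item Run \texttt{Identify} and call its output $i$. Raise an alarm if $j=0$ or if it does not finish within $\tau_0$ steps.
\item For each scale $\epsilon$ with $\tau(Q_i,\epsilon)\le\tau_0$, toss an independent coin with probability of heads
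\[
q_\epsilon=\min\Big\{1,\ \epsilon\sqrt{\frac{jH}{d(Q_i)SAK}}\Big\}.
\]
Run \texttt{Probe}$(Q_i,\epsilon)$ for each head. Raise an alarm if a probe does not accept.
\item Resume learner $i$ for the rest of the episode. After playing a pair $z$, let $\hat\nu$ be the empirical law of its $n$ samples from this execution of step 3. Raise an alarm if $\norm{\hat\nu-Q_{i,z}}>2\sqrt{SL/n}+\zeta$.
\end{enumerate}
On an alarm, abandon these steps and run \texttt{Explore}$(N)$. If it finishes, form the copy $Q_{j+1}$ from the first $N$ samples of each pair. Create learner $j+1$ with allowance $W$ and
\[
d_{j+1}=4d(Q_{j+1}),\qquad\eta_{j+1}=\sqrt{(j+1)SA/(d_{j+1}T)},
\]
and run it until the episode ends. The only inputs are $\mathcal S,\mathcal A,r,K,H$ and $p$.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0$ such that, under Assumption~\ref{ass}, if $H\ge(2DMSAL/\lambda)^{c_0}$, then with probability at least $1-p$ \texttt{ProbeMultiRL} satisfies
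\[
\Reg(K)\le CL^4\Big(\frac{KD\min\{M,SA\}}{\lambda^2}+\sqrt{DMSAKH}\Big).
\]
\end{theorem}

\noindent\textbf{Time Complexity.} Apart from \eqref{eq:barrier}, the algorithm uses a number of arithmetic operations polynomial in $S,A,K,H,L$. Problem \eqref{eq:barrier} is the standard log-barrier form of a linear program in $SA$ variables, which interior point methods solve to exponentially small error in polynomial time. As usual, we ignore numerical rounding.

\subsection{Learning when $H$ is small}
For shorter episodes, the same subroutines give the optimal regret per episode after a burn-in.

\begin{theorem}\label{thm:short}
Suppose Assumption~\ref{ass} holds, $M,D,\lambda$ are known, and $H\ge CDS^2AL^2/\lambda^2$. A polynomial time algorithm has $\Reg(K)=\tilde O(K\Phi+MH^4)$ with probability at least $1-p$.
\end{theorem}

Using Theorem~\ref{thm:main} when it applies and Theorem~\ref{thm:short} otherwise gives the following.

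\begin{corollary}\label{cor:all}
Under the conditions of Theorem~\ref{thm:short}, a polynomial time algorithm has, with probability at least $1-p$,
\[
\Reg(K)=\tilde O\big(K\Phi+\sqrt{DMSAKH}+(DMSA/\lambda)^{4c_0+1}\big).
\]
\end{corollary}

\section{Conclusion}
For long episodes, the minimax regret is the cost of identifying each task plus the cost of learning each model. Discovering models that arrive at adversarial times adds only logarithmic factors, as does not knowing $M$, $D$ and $\lambda$. The exponent $c_0$ from our proof is large, and we have not optimized it. The optimal burn-in and horizons below $DS^2A/\lambda^2$ are not settled here.

\appendix
\section{Related Work}\label{app:related}
\textbf{Multi-task and lifelong RL.} The setting and the idea of separate rewarding and identifying actions in the lower bound come from \citet{NM}, who build on \citet{JOA}. Probing at random to discover new tasks is due to \citet{BL}, whose probes explore the whole MDP. \citet{Azizi} use a related scheme for bandits, with a probing rate that grows with the discovered set. Random tests at many scales come from non-stationary learning \citep{AGO,WL}.

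\medskip\noindent\textbf{Known sets of models.} Pairwise elimination at a distinguishing pair is used by \citet{Chen} and \citet{MT}. The latter work in an episodic variant and also prove a lower bound scaling with $M/\lambda$. The optimistic ordering of policies in Theorem~\ref{thm:short} follows \citet{ALB} and \citet{Chen}. The latter also prove a $\sqrt{DMH}$ lower bound without separation.

\medskip\noindent\textbf{Exploration.} \texttt{Explore} follows the optimistic goal-reaching approach of \citet{Tar}. Problem \eqref{eq:barrier} is an MDP analogue of inverse gap weighting \citep{AL}, and log-barriers on occupancy measures appear in \citet{Lee}. We have not seen its dual solution used as a test in the manner of Lemma~\ref{lem:probe}.

\medskip\noindent\textbf{Single-task RL.} The rate $\sqrt{DSAT}$ for one MDP is known \citep{ZJ,BZ,ZZC}. \texttt{Learner} is closest to the discounted, clipped algorithm of \citet{ZZC}. It uses span truncation \citep{Fruit}, monotone bonuses with a variance recursion \citep{ZJD}, and bonuses enlarged against corruption \citep{Lyk}. We include a proof because we need both jumps and corruptions.

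\section{Proofs of the lower bound}\label{app:lower}
\textbf{Construction.} Let $\delta=4/D$ and $n=\lfloor S/3\rfloor$. Each \emph{home} $x\in\mathbb Z_n$ has two companion states $x^+$ and $x^-$. The reward is one at the states $x^+$ and zero elsewhere. From $x^\pm$, every action returns to $x$ with probability $\delta$ and otherwise stays. Episodes start at a fixed home. A home has three kinds of actions.
\begin{itemize}
\item Two \emph{moves} lead to $2x$ and $2x+1$ modulo $n$.
\item Each of $\lfloor(A-2)/2\rfloor$ \emph{arms} $z$ leads to $x^+$ with probability $\delta(1+b_z)$, where $b_z\in[0,1]$, and otherwise stays.
\item Each remaining action is a \emph{label} $z$. It leads to $x^-$ with probability $(1+\lambda\sigma_z)/2$, where $\sigma_z\in\{0,1\}$, and otherwise stays.
\end{itemize}
There are $Z\ge\max\{2,SA/20\}$ arms in total and at least $Z$ labels. Number both from zero. The diameter is at most $2/\delta+\lceil\log_2n\rceil\le D$. Models with different words $\sigma$ are $\lambda$-separated.

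Let $b^*=\max_zb_z$ and $g=(1+b^*)/(2+b^*)\in[\frac12,\frac23]$. Put $\phi(x)=0$, $\phi(x^+)=(1-g)/\delta$ and $\phi(x^-)=-g/\delta$. The \emph{gap} $g+\phi(s)-r(z)-P_z\phi$ is zero at $x^\pm$ and equals $g$ for a move. For an arm it equals $(1-g)(b^*-b_z)\ge(b^*-b_z)/3$. For a label it is at least $D/16$.

If $G$ is the expected sum of gaps in an episode, telescoping gives $V_1^\pi=Hg-G-\E\phi(s_{H+1})$. Moving to the best arm and playing it has $G\le D/2$, and $\spn\phi=D/4$. Therefore
\begin{equation}\label{eq:gap}
V_1^*-V_1^\pi\ge G-D,\qquad V_1^\pi\ge H/2-G-D/4.
\end{equation}

Fix $\epsilon\le1/2$ and $1\le U<Z$. Model $0$ has $b_0=\epsilon$ and all other $b_z=0$. Model $j\in\{1,\dots,U\}$ also has $b_j=2\epsilon$. We consider two choices of words:
\begin{enumerate}
\item[(i)] model $0$ has the zero word, model $j$ has only $\sigma_j=1$, and $\lambda^2\le\epsilon$;
\item[(ii)] all $U+1$ models have the same word.
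\end{enumerate}

\begin{lemma}\label{lem:lb}
Run any algorithm for $k$ episodes on model $j$, and let $G_j$ be its expected total gap. In both cases,
\[
G_0+\frac1U\sum_{j=1}^UG_j\ge2^{-14}\min\{DU/\epsilon,\ \epsilon kH\}.
\]
\end{lemma}
\begin{proof}
Suppose $G_0$ is smaller than the right side. Let $\mathbb P_j$ be the law of the history in model $j$. We use the chain rule and $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. A play of arm $j$ adds at most $32\epsilon^2/D$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ and has gap at least $\epsilon/3$ in model $0$. A play of label $j$ adds at most $2\epsilon$ and has gap at least $D/16$. No other action contributes. Thus
\[
\sum_{j\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le96\epsilon G_0/D\le96\cdot2^{-14}U.
\]
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/16$ on average over $j$.

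Let $N_0\le kH$ count the plays of arm $0$. A play of arm $z$ produces expected reward at most $1+b_z$, so \eqref{eq:gap} gives
\[
kH/2-G_0-kD/4\le2\E_0N_0+3G_0/\epsilon.
\]
Hence $\E_0N_0\ge kH/8$, and the average of $\E_jN_0$ is at least $kH/16$. Arm $0$ has gap at least $\epsilon/3$ in each model $j\ge1$. The average of $G_j$ is therefore at least $\epsilon kH/48$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give three random instances. The first two use the prior with mass $1/2$ on model $0$ and $1/(2U)$ on each other model. Each draw is independent of the past, so Lemma~\ref{lem:lb} applies conditionally on the past.

First, use (i) with $U=\min\{M,Z\}-1\ge m/40$ and $\epsilon=\max\{\lambda^2,\sqrt{Dm/H}\}$. Draw a model for each episode. Since $\epsilon H\ge Dm/\epsilon=\Phi$, the expected regret is at least $cK\Phi-KD$.

Second, form $M$ blocks of $k=\lfloor K/M\rfloor$ episodes and give them distinct words. Draw one model for each block using (ii), with $U=Z-1$ and $\epsilon=\sqrt{DSA/(kH)}$. Leftover episodes repeat the last model. The $M$ drawn models are $\lambda$-separated, and the expected regret is at least $c\sqrt{DMSAKH}-KD$.

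Third, take one home and two models. In model $j\in\{1,2\}$, action $j$ leads surely to $x^+$ and all other actions lead surely to $x^-$. Draw the model uniformly in each episode. The first action is wrong with probability at least $1/2$. This loses the reward of the first sojourn, whose expectation is $\sum_{t=0}^{H-2}(1-\delta)^t\ge cD$. The expected regret is at least $cKD$.

A convex combination of the three bounds cancels the terms $-KD$. Some realization of the corresponding mixture of instances has the claimed regret.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
\subsection{Concentration}
We use Freedman's inequality in the following form. For martingale differences $X_t\le1/\theta$ and fixed $\theta>0$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:freedman}
\sum_{t\le\tau}X_t\le\theta\sum_{t\le\tau}\E_{t-1}X_t^2+L/\theta\qquad\text{for all }\tau.
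\end{equation}
In particular, a sum of adapted $[0,1]$ variables and the sum of their conditional means are likely to be within a factor $2$ of each other, up to an additive $4L$.

Let $\hat\nu$ be the empirical law of $n$ independent samples from $\nu$. Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that \eqref{eq:fit} is likely. It gives $\hat\nu\le2\nu+2L/n$ and $|\hat\nu-\nu|\le2\sqrt{\nu L/n}+L/n$ coordinatewise. With Cauchy--Schwarz, \eqref{eq:fit} implies $\norm{\hat\nu-\nu}\le2\sqrt{SL/n}$ and, for \emph{all} $f$ with $\spn f\le b$,
\begin{equation}\label{eq:uniform}
\Var_{\hat\nu}f\le2\Var_\nu f+\frac{2b^2SL}{n},\qquad(\hat\nu-\nu)f\le2\sqrt{\frac{SL\Var_\nu f}{n}}+\frac{bSL}{n}.
\end{equation}
For a \emph{fixed} such $f$ and $0<\theta\le1/(2b)$, it is likely that
\begin{equation}\label{eq:fixed}
\Var_{\hat\nu}f\le2\Var_\nu f+\frac{b^2L}{n},\qquad|(\hat\nu-\nu)f|\le\theta\Var_{\hat\nu}f+\frac{2L}{\theta n}.
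\end{equation}
The first bound follows by applying \eqref{eq:freedman} to $(f-\nu f)^2$. The second follows from Theorem~1 of \citet{AMS}: with probability at least $1-3e^{-L}$, $|(\hat\nu-\nu)f|\le\sqrt{2L\Var_{\hat\nu}f/n}+3bL/n$. For adaptive sampling, we draw each pair's successive outcomes in advance and take a union bound over $n\le T$.

\begin{lemma}\label{lem:var}
Let the state $s_t$, the law $\nu_t$ and the function $f_t$ be determined before $y_t\sim\nu_t$ is drawn. Suppose $\spn f_t\le b$, where $b\ge1$. Let $J$ count the times $t<\tau$ with $f_{t+1}\ne f_t$ or $s_{t+1}\ne y_t$. It is likely that, for all $\tau\le T$,
\[
v:=\sum_{t\le\tau}\Var_{\nu_t}f_t\le4b\sum_{t\le\tau}\big(f_t(s_t)-\nu_tf_t\big)_++18b^2(J+L).
\]
If $\nu_tf_t-f_t(s_t)\le1$ always, it is also likely that $v\le4b\tau+18b^2(J+L)$ and
\[
\Big|\sum_{t\le\tau}\big(\nu_tf_t-f_t(s_t)\big)\Big|\le C\big(\sqrt{b\tau L}+b(J+L)\big).
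\]
\end{lemma}
\begin{proof}
Shift $f_t$ to have minimum zero. Then
\[
\Var_{\nu_t}f_t\le\big[\nu_tf_t^2-f_t(y_t)^2\big]+\big[f_t(y_t)^2-f_t(s_t)^2\big]+2b\big(f_t(s_t)-\nu_tf_t\big)_+.
\]
Since $\Var(f_t^2)\le4b^2\Var f_t$, \eqref{eq:freedman} with $\theta=1/(8b^2)$ bounds the sum of the first brackets by $v/2+8b^2L$. The second brackets telescope to at most $b^2(J+1)$. This proves the first claim. Applying it to $-f_t$ proves the second. For the last, telescope $f_t(y_t)-f_t(s_t)$ and apply \eqref{eq:freedman} to $\pm(\nu_tf_t-f_t(y_t))$ with $\theta=\min\{1/b,\sqrt{L/(b\tau)}\}$, taking a union bound over $\tau$.
\end{proof}

\subsection{Exploration and identification}
Let $\hel(\nu,\nu')=1-\sum_x\sqrt{\nu(x)\nu'(x)}$, and recall that $\norm{\nu-\nu'}^2\le8\hel(\nu,\nu')$. An \emph{attempt} runs a deterministic policy for a bounded time in order to reach a target state. At its start, let $N(z)$ count the earlier visits to $z$ in the current call, and let $n(z)=\max\{1,N(z)\}$.

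\begin{lemma}\label{lem:attempt}
Let $P$ be the true kernel and $\kappa\ge1$. Call an attempt plausible if it succeeds with probability at least $1/2$ under some time-dependent kernel $\tilde P$ with $\hel(\tilde P_{t,z},P_z)\le\kappa/n(z)$ for all $t,z$. It is likely that, as long as all attempts have been plausible, the number completed is at most $C(\text{number of successes}+\kappa SAL)$.
\end{lemma}
\begin{proof}
Call an attempt \emph{informative} if the sum of $\kappa/n(z_t)$ over its steps exceeds $1/32$. Consider the trajectory stopped just before this would happen. With remaining budget $b\le1/32$, the laws of its continuation under $P$ and $\tilde P$ have affinity $1-\hel\ge1-b$. This follows by backward induction, since a step using budget $x\le b$ gives affinity at least $(1-x)(1-b+x)\ge1-b$.

The stopped laws are therefore within total variation $1/4$. Failure without being stopped has probability at most $1/2$ under $\tilde P$. Under $P$, a plausible attempt is thus successful or informative with conditional probability at least $1/4$.

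If an attempt visits $z$ exactly $v(z)$ times, it increases $\sum_z\ln(1+N(z))$ by at least $\frac13\sum_z\min\{1,v(z)/n(z)\}$. For an informative attempt, this is at least $1/(96\kappa)$. An episode therefore contains at most $96\kappa SA\ln(1+H)$ informative attempts. Now apply \eqref{eq:freedman} to the indicators of being successful or informative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
It is likely that $P_z\in\mathcal C_z$ throughout. Markov's inequality then shows that every chosen horizon is at most $2D$. Any two members of $\mathcal C_z$ satisfy $\hel\le2SL/n(z)$. There are at most $SAN$ successes, so Lemma~\ref{lem:attempt} with $\kappa=2SL$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
Put $a=L/N$, so $Sa\le1$. Under \eqref{eq:fit}, coordinatewise,
\[
Q_z\ge(\hat\nu_z+a)/2,\qquad|P_z-Q_z|\le2\sqrt{a\hat\nu_z}+2a+Sa\hat\nu_z.
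\]
Hence $\chi^2(P_z\|Q_z)\le\sum_x(24a+6S^2a^2\hat\nu_z(x))\le\zeta^2$, which also gives $\norm{P-Q}\le\zeta$.

Trajectories of at most $4D$ steps under $P$ and $Q$ are within total variation $2D\zeta\le1/4$. In $P$, any target can be reached within $4D$ steps with probability at least $3/4$, so $d(Q)\le4D$. Conversely, it can be reached in $P$ within $d(Q)$ steps with probability at least $1/4$. So $P$ has diameter at most $4d(Q)$. Both biases have span at most $8D$. Averaging the Bellman inequality of either kernel over an optimal stationary distribution of the other gives $|g(P)-g(Q)|\le4D\zeta$.

For (b), the likelihood ratio $\Lambda$ of the procedure satisfies $\E_Q\Lambda^2\le(1+\zeta^2)^\tau\le\min\{e,1+2\tau\zeta^2\}$. Apply Cauchy--Schwarz to $\E_Q[\Lambda\mathbf 1_E]$ and $\E_Q[(\Lambda-1)X]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identify}]
Let $\Lambda_l$ be the likelihood of $Q_l$. Under $Q_i$, both
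\[
\Lambda_l/\Lambda_i\qquad\text{and}\qquad\sqrt{\Lambda_l/\Lambda_i}\,\exp\Big(\sum_zN(z)\hel(Q_{l,z},Q_{i,z})\Big)
\]
are nonnegative supermartingales starting at one. By Ville's inequality, it is likely that they stay below $e^L$ for all $l$. It is also likely that no $Q_i$-route fails. Then $i$ is never deleted. Every surviving $l$ has $\Lambda_l\ge e^{-L}\Lambda_i$, and so
\begin{equation}\label{eq:survive}
\sum_zN(z)\hel(Q_{l,z},Q_{i,z})\le2L.
\end{equation}
When $z$ is targeted, one of the two candidates differs from $Q_i$ by at least $\lambda/4$ at $z$. Thus \eqref{eq:survive} forces $N(z)\le256L/\lambda^2$. The target changes only after a deletion, so there are at most $m$ distinct targets. This allows at most $CmL/\lambda^2$ successful routes.

Each failed route deletes a candidate, so there are at most $M$ failures. By \eqref{eq:survive} and Lemma~\ref{lem:attempt} with $\kappa=2L$, there are also at most $C(mL/\lambda^2+SAL^2)$ failures. In either case $M\le SA$ or $M>SA$, the number of routes is at most $CmL^2/\lambda^2$. Each iteration takes at most $8DL+1$ steps.
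\end{proof}

\subsection{The probe}
\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Averaging \eqref{eq:kkt} over $\mu$ gives $\rho=\mu r+\epsilon$. Averaging it over an optimal element of $\Omega(Q)$ gives $g(Q)\le\rho$. Thus
\begin{equation}\label{eq:rho}
\mu r\ge g(Q)-\epsilon,\qquad\rho\le g(Q)+\epsilon\le2.
\end{equation}
Also $Q_zu-u(s)\le2$ for all $z=(s,a)$. Optional stopping along a fastest policy from $s$ to $y$ gives $u(y)-u(s)\le4d$. Hence $\spn u\le4d$ and $w\le6d$, and
\begin{equation}\label{eq:nz}
n_z\ge\frac{5L}{\alpha w(z)}\ge\frac{100L}{\epsilon}.
\end{equation}

\emph{(a)} Unless a route fails, the segments can be coupled with $R$ independent stationary trajectories. Each has expected shortfall at most $\ell\epsilon=d$ by \eqref{eq:rho}. Routes take at most $2dLR$ steps in total, and one fails with probability at most $Re^{-L}\le1/H$. The expected shortfall is therefore at most $CdLR$, as claimed.

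Let $X$ count the visits to $z$ in one stationary trajectory, so $\E X=\ell\mu(z)$. From any starting state, summing \eqref{eq:kkt} over at most $\ell$ steps gives $\E\sum_tw(z_t)\le2\ell+4d\le6\ell$. Given a visit to $z$, the expected number of visits from then on is thus at most $1+6\ell/w(z)\le12\ell/w(z)$. It follows that
\[
\E X^2\le\frac{24\ell}{w(z)}\,\E X.
\]
A sum of $R$ independent copies of $X\ge0$ falls below $R\,\E X/2$ with probability at most $\exp(-R(\E X)^2/(8\E X^2))$ \citep{Mau}. Here this is at most $\exp(-R\epsilon/(192SA))\le e^{-L}$. So it is likely that all counts $n_z$ are reached. The inequalities \eqref{eq:test} are likely by \eqref{eq:fit} and \eqref{eq:fixed}.

\emph{(b)} Suppose the probe accepts, and that \eqref{eq:fit} and \eqref{eq:fixed} hold for each $P_z$, with $f=u$ and $\theta=\alpha$. Then $\norm{P_z-Q_z}\le4\sqrt{SL/n_z}\le\sqrt{S\epsilon}$. Moreover, by \eqref{eq:nz},
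\[
(P_z-Q_z)u\le2\alpha\Var_{\hat\nu_z}u+\frac{4L}{\alpha n_z}\le4\alpha\Var_{P_z}u+\frac{5L}{\alpha n_z}\le4\alpha\Var_{P_z}u+w(z).
\]
Combining this with \eqref{eq:kkt} yields
\begin{equation}\label{eq:cert}
r(z)+P_zu-u(s)\le\rho+4\alpha\Var_{P_z}u.
\end{equation}
Let $\mu'\in\Omega(P)$ be optimal, let $v=\sum_z\mu'(z)\Var_{P_z}u$, and put $f=\max u-u\in[0,4d]$. Stationarity and \eqref{eq:cert} give
\[
v=\sum_z\mu'(z)\big(f(s)^2-(P_zf)^2\big)\le8d\sum_z\mu'(z)\big(P_zu-u(s)\big)_+\le8d(2+4\alpha v).
\]
Since $32d\alpha\le1/4$, we get $v\le32d$. Averaging \eqref{eq:cert} over $\mu'$ gives $g(P)\le\rho+4\alpha v\le g(Q)+2\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\Pi$ denote any quantity bounded by a fixed power of $2DMSAL/\lambda$. We take $c_0$ large enough that $\Pi\le H^{1/30}$ in each of the finitely many uses below. In particular:
\begin{itemize}
\item $\zeta\le\lambda^2/(16DS)$, $2\tau_0^3\zeta^2\le1$ and $4D\zeta\tau_0\le1$;
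\item $\tau_0$ exceeds the bound in Lemma~\ref{lem:identify}, and exceeds $\tau(Q,\epsilon)$ whenever $d(Q)\le4D$ and $\epsilon\ge\lambda^2/(16S)$;
\item $\eta_i\le1/(80d_i)$ whenever $i\le M$ and $d_i\le16D$.
\end{itemize}
The length bound $\tau(Q,\epsilon)$ at least doubles when $\epsilon$ is halved. Step 2 therefore has at most $L$ scales and takes at most $2\tau_0$ steps. \texttt{Explore} takes at most $\Pi H^{1/3}$ steps, so it finishes after any alarm in steps 1 or 2. We work on the intersection of the likely events used below.

\medskip\noindent\textbf{The library is correct.} We show by induction that it consists of copies $Q_i$ of distinct models $P_i$, each satisfying Lemma~\ref{lem:copy}. Such copies are at pairwise distance at least $\lambda/2$. Call an episode \emph{old} if its model already has a copy, and \emph{new} otherwise.

In an old episode, Lemma~\ref{lem:copy}(b) transfers Lemmas~\ref{lem:identify} and~\ref{lem:probe}(a) to the true kernel. So \texttt{Identify} is correct and all probes accept. Step 3 raises no alarm, by \eqref{eq:fit} and $\norm{P_i-Q_i}\le\zeta$. Copies are therefore added only in new episodes, which completes the induction.

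\medskip\noindent\textbf{Few new episodes are missed.} Call a new episode \emph{missed} if it reaches step 3. Consider a new episode $k$ that reaches step 2 with index $i$. Let $\epsilon_k$ be the largest power of two not exceeding
\[
\tfrac18\max\{g(P^k)-g(P_i),\ \lambda^2/S\}.
\]
Then $\epsilon_k\ge\lambda^2/(16S)$, so step 2 includes this scale. If the first term attains the maximum, then $g(P^k)-g(Q_i)\ge8\epsilon_k-4D\zeta>2\epsilon_k$. Otherwise $\norm{P^k-Q_i}\ge\lambda-\zeta>\sqrt{S\epsilon_k}$. By Lemma~\ref{lem:probe}(b), a head at scale $\epsilon_k$ causes an alarm in step 2, and the library grows.

Fix a library size $j$ and consider these coins in order. Each probability $q_{\epsilon_k}$ is determined before its toss, so $\prod_k\mathbf 1\{\text{tail}\}e^{q_{\epsilon_k}}$ is a supermartingale. It is thus likely that the probabilities of the coins before the first head sum to at most $L$. These coins include those of all missed episodes at size $j$, and a tail requires $q_{\epsilon_k}<1$. Let $B$ be the number of missed episodes. Summing over $j$ gives
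\begin{equation}\label{eq:missed}
\sum_{k\text{ missed}}\epsilon_k\le\sum_{j\le M}L\sqrt{\frac{4DSAK}{jH}}\le4L\sqrt{\frac{DMSAK}{H}},\qquad B\le\Pi\sqrt{K/H}.
\end{equation}
There are at most $M+B$ new episodes.

\medskip\noindent\textbf{Missed episodes cause little corruption.} Consider step 3 of a missed episode $k$. Let $v(z)$ count the visits to $z$, excluding the last time step. The check passed after each counted visit. By \eqref{eq:fit}, if $v(z)\ge1$ then $\norm{P^k_z-P_{i,z}}\le4\sqrt{SL/v(z)}+2\zeta$. Hence
\[
\sum_t\norm{P^k_{z_t}-P_{i,z_t}}\le4S\sqrt{ALH}+2\zeta H+2\le\Pi H^{5/6}.
\]
Whenever learner $i$ acts, couple the true next state maximally with a virtual outcome $y_t\sim P_{i,z_t}$. Count a disagreement as both a corruption and a jump. Disagreements occur only in step 3 of missed episodes. By \eqref{eq:freedman} and \eqref{eq:missed}, their total number is at most $\Pi\sqrt KH^{1/3}+4L\le W$. Resuming a learner causes at most one further jump per episode. Since $P_i$ has diameter at most $d_i\le16D$, Lemma~\ref{lem:learner} applies to every learner.

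\medskip\noindent\textbf{The total shortfall.} We add five contributions.
\begin{enumerate}
\item Let learner $i$ act for $T_i$ steps, and measure its rewards against $g(P_i)$. Since $\sum_iT_i\le T$ and $\sum_{i\le M}i^{-1/2}\le2\sqrt M$, the total is at most
\[
C\sum_i\Big(T_i\sqrt{iDSA/T}+L^2\sqrt{DSAT/i}\Big)+CDK+\Pi W\le CL^2\sqrt{DMSAT}+CDK.
\]
\item In a missed episode, the correct benchmark $g(P^k)$ exceeds $g(P_i)$ by at most $16\epsilon_k$. By \eqref{eq:missed}, this adds at most $64L\sqrt{DMSAT}$.
\item Steps of new episodes not played by a learner add at most $(M+B)\Pi H^{1/3}\le C\sqrt T$.
\item Identification in old episodes adds at most $CKDmL^3/\lambda^2$.
\item By Lemmas~\ref{lem:copy} and~\ref{lem:probe}(a), the probes of an old episode have conditional expected shortfall at most
\[
\sum_\epsilon q_\epsilon\,\frac{Cd(Q_i)SAL^2}{\epsilon}\le CL^3\sqrt{DMSAH/K}.
\]
By Azuma's inequality, their total is at most $CL^3\sqrt{DMSAT}+C\tau_0\sqrt{KL}$.
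\end{enumerate}
The total shortfall is thus at most $CL^3(KDm/\lambda^2+\sqrt{DMSAT})$.

\medskip\noindent\textbf{From shortfall to regret.} Let $h^k$ be the bias of $P^k$, and define
\[
G_k=\sum_{t\text{ in episode }k}\big(g(P^k)+h^k(s_t)-r(z_t)-P^k_{z_t}h^k\big)\in[0,H(D+1)].
\]
Let $\E_k$ condition on the past and on the adversary's choices for episode $k$. Telescoping for $\pi_k$ and for the optimal policy gives $\Reg(K)\le\sum_k\E_kG_k+KD$. By Lemma~\ref{lem:var}, $\sum_kG_k$ exceeds the total shortfall by at most $C(\sqrt{DTL}+D(K+L))$. It is therefore likely that
\[
\sum_kG_k\le\mathcal R:=CL^3\big(KDm/\lambda^2+\sqrt{DMSAT}\big).
\]
Applying \eqref{eq:freedman} to $\min\{G_k,\mathcal R\}/\mathcal R$ gives $\sum_k\E_k\min\{G_k,\mathcal R\}\le(2+4L)\mathcal R$. The remainder $\sum_k\E_k(G_k-\mathcal R)_+$ has expectation at most $T(D+1)\Pr(\sum_kG_k>\mathcal R)$. By Markov's inequality, it is likely to be at most one. Hence $\Reg(K)\le CL\mathcal R$. \qed

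\subsection{Proof of Theorem~\ref{thm:short}}
First suppose $M>SA$ and $H<DSA/\lambda^4$. Together with $H\ge DS^2A/\lambda^2$, this gives $H\ge DS^3A$. Run a fresh \texttt{Learner}$(D,\sqrt{SA/(DH)},0)$ in each episode. By Lemma~\ref{lem:learner} and $V_1^{k,*}\le Hg(P^k)+D$, each episode has regret $\tilde O(\sqrt{DSAH}+DS^2A)=\tilde O(\Phi)$.

In all other cases, make each episode an \emph{audit} independently with probability $1/H$. An audit runs \texttt{Explore}$(n)$ with $n=\lceil400SL/\lambda^2\rceil$, which finishes by Lemma~\ref{lem:explore}. It keeps the first $n$ samples of each pair, so its empirical kernel is within $\lambda/10$ of the truth. Grouping audits whose empirical kernels are within $\lambda/2$ therefore groups them by model.

When a group reaches $H^2$ audits, add the copy formed from its pooled samples to the library. This copy has $\zeta\le1/H$, so Lemma~\ref{lem:copy}(b) covers whole episodes. By \eqref{eq:freedman}, a model appears in at most $CH(H^2+L)$ episodes before it is copied. These episodes cost $\tilde O(MH^4)$ in total.

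It remains to bound the conditional expected shortfall of an episode whose model $P_i$ has a copy. The possibility of an audit contributes at most one. Otherwise the algorithm acts as follows, or arbitrarily if the library is empty. The \emph{greedy policy} of a copy attains the maximum in its equation \eqref{eq:bellman}.

If $H\ge Dm/\lambda^4$, run \texttt{Identify} and then the greedy policy of its output. Identification is likely to be correct and to cost $\tilde O(Dm/\lambda^2)$. With $h$ the bias of $Q_i$, each greedy action satisfies $g(P_i)-r(z)\le P_{i,z}h-h(s)+8D\zeta$. The remaining expected shortfall is thus at most $16D$.

If $H<Dm/\lambda^4$ and $M\le SA$, run the greedy policies in decreasing order of $g(Q_l)$. Drop policy $l$ as soon as its reward after $t$ steps is below $tg(Q_l)-C(\sqrt{DtL}+DL)$. By Lemmas~\ref{lem:var} and~\ref{lem:copy}(b), it is likely that policy $i$ is never dropped. Every policy used then has $g(Q_l)\ge g(P_i)-4D/H$. By Cauchy--Schwarz, the shortfall is at most $C(\sqrt{DMHL}+DML)$, and $DM\le H$.

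In both cases, the regret of the episode is $\tilde O(\Phi)$. \qed

\section{Per-model regret analysis}\label{app:learner}
\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Let $g=g(P)$, and normalize the bias so that $-d\le h\le0$. Let $\bar\nu_z$ be the empirical law of the uncorrupted outcomes $y_t$ underlying $\hat\nu_z$. Assume the likely events \eqref{eq:uniform}, and \eqref{eq:fixed} with $f=h$ and $\theta=\eta$, for all $\bar\nu_z$. They hold trivially for unvisited pairs.

Write $n=n(z)$. The laws $\hat\nu_z$ and $\bar\nu_z$ are within total variation $W/n$. If $\spn V\le d$, the two means of $V$ therefore differ by at most $dW/n$, and the two variances by at most $d^2W/n$. Thus
\begin{equation}\label{eq:sandwich}
\frac{2L}{\eta n}\le F_z(V)-\bar\nu_zV-\eta\Var_{\bar\nu_z}V\le\frac{2\beta}{n}.
\end{equation}
In particular, $F_z(h)\ge P_zh$ by \eqref{eq:fixed}.

\medskip\noindent\emph{Optimism.} On the convex set $\{\spn V\le d\}$, the partial derivatives of $F_z$ are
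\[
\hat\nu_z(x)\big(1+2\eta(V(x)-\hat\nu_zV)\big)\ge0.
\]
So $F_z$ is monotone there, and it commutes with adding constants. Truncation is monotone and fixes functions of span at most $d$. The planning iterates $V^0=0,V^1,\dots$ therefore increase, and the final iterate satisfies $V\le\mathcal TV$.

Since $\gamma P_zh\ge P_zh$, induction using \eqref{eq:bellman} gives $V^i\ge h+g(1-\gamma^i)/(1-\gamma)$. Hence $(1-\gamma)V\ge g-2d/T$ everywhere. Let $V_t$, $F$ and $n_t$ be the quantities in use at time $t$. The chosen action satisfies $V_t(s_t)\le r(z_t)+\gamma F_{z_t}(V_t)$, so
\begin{equation}\label{eq:step}
V_t(s_t)-P_{z_t}V_t\le r(z_t)-g+\big(F_{z_t}(V_t)-P_{z_t}V_t\big)_++2d/T.
\end{equation}

\noindent\emph{Estimation error.} Let $f_t=V_t-h$, so $\spn f_t\le2d$. Write $\Var_t$ for variance under $P_{z_t}$. In \eqref{eq:sandwich}, split $V_t=h+f_t$. Bound the error in the mean of $h$ by \eqref{eq:fixed}. Bound the error in the mean of $f_t$, and both empirical variances, by \eqref{eq:uniform}. Finally use
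\[
\Var_tV_t\le2\Var_th+2\Var_tf_t,\qquad2\sqrt{\frac{SL\Var_tf_t}{n}}\le\frac{\Var_tf_t}{80d}+\frac{80dSL}{n}.
\]
The last two terms of \eqref{eq:step} then sum to at most
\[
e_t:=6\eta\Var_th+\frac{\Var_tf_t}{16d}+\frac{C(\beta+dSL)}{n_t(z_t)}+\frac{2d}{T}.
\]
By \eqref{eq:bellman}, $h(s_t)-P_{z_t}h\ge r(z_t)-g$. Subtracting this from \eqref{eq:step} gives $f_t(s_t)-P_{z_t}f_t\le e_t$.

\medskip\noindent\emph{Summation.} The doubling rule gives at most $CSAL$ replans and $\sum_t1/n_t(z_t)\le CSAL$. Put $J'=J+SAL$. Lemma~\ref{lem:var} yields
\[
\sum_t\Var_th\le4d\tau+Cd^2J',\qquad\sum_t\Var_tf_t\le8d\sum_te_t+Cd^2J'.
\]
Substituting into the definition of $e_t$ and absorbing $\frac12\sum_te_t$ gives
\[
\sum_te_t\le C\big(\eta d\tau+SAL(\beta+dSL)+dJ'\big).
\]
By \eqref{eq:step},
\[
\sum_t\big(g-r(z_t)\big)\le\sum_te_t+\sum_t\big(P_{z_t}V_t-V_t(y_t)\big)+\sum_t\big(V_t(y_t)-V_t(s_t)\big).
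\]
By \eqref{eq:freedman}, the middle sum is at most $\eta\sum_t\Var_tV_t+L/\eta\le\sum_te_t+L/\eta$. The last sum telescopes between jumps and replans, so it is at most $CdJ'$. Substituting $\beta=2L/\eta+2dW$ completes the proof.
\end{proof}

\end{document}
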